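\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{\bf HOW THE LOSS FUNCTION DETERMINES THE TAIL OF A CHANGE-POINT ESTIMATOR UNDER LONG MEMORY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a two-phase linear regression whose errors and regressors are Gaussian, with memory exponents $\alpha$ and $\theta$. Let $p(m)$ be the large-sample probability that the estimated change-point is wrong by at least $m$ observations. When the errors have the longer memory, the order of $-\log p(m)$ depends on the loss function. It is $m^\alpha$ for the S-estimator, $m^\alpha\log m$ for the least absolute deviations and Huber estimators, and $m^{(\alpha+\theta)/2}$ for least squares. Every intermediate exponent occurs for some convex loss. We obtain the sharp constants, in closed form for least absolute deviations and Huber's loss. Applying the bounded loss to differenced residuals restores an exponential tail.
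\end{abstract}

\section{Introduction}
Let the observations follow a linear regression with two regimes,
\begin{equation}\label{model}
Y_t=X_t\beta_1^0\one_{t\le k^0}+X_t\beta_2^0\one_{t>k^0}+\e_t,\qquad t=1,\dots,n .
\end{equation}
The row vectors $X_t\in\R^d$ and the errors $\e_t$ form two independent, centred, stationary Gaussian sequences, with covariances that typically decay like $t^{-\theta}$ and $t^{-\alpha}$. The coefficients, the error variance and the date $k^0$ are unknown. Ciuperca \cite{Ciu} proposed to estimate them by the S-method of Rousseeuw and Yohai \cite{RY}, as a robust alternative to least squares (LS) and least absolute deviations (LAD). We ask what this choice costs when there are no outliers: how likely is each method to miss the date by $m$ observations?

For independent data and a change of fixed size, the dating error behaves like the minimiser of a two-sided random walk. This goes back to Hinkley \cite{Hin}; see Bai \cite{Bai} for regression. Chernoff's bound then gives an exponential tail for all the losses considered below. Robust estimators of the date were studied under short memory by Fiteni \cite{Fit}. Fearnhead and Rigaill \cite{FR} make the case for bounded losses, and Li and Yu \cite{LY} obtain localisation rates for independent contaminated data.

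Under long memory, the dating error for a fixed change is still bounded in probability. See Horv\'ath and Kokoszka \cite{HK} and Lavielle and Moulines \cite{LM} for a change in mean, and Ben Hariz et al.\ \cite{BWZ} and Betken \cite{Bet} for nonparametric estimators. These works concern rates and weak limits, and do not compare the tails produced by different losses. For a location parameter, Beran \cite{Ber} showed that Gaussian long memory makes M-estimators asymptotically equivalent to the mean, which suggests that the loss should matter little. The idea of comparing robust regression estimators through their tails appears in He et al.\ \cite{He}, for the coefficients of a model with independent errors.

We show that the loss changes the tail exponent of the date when $\alpha<\theta$. The mechanism is as follows. Raising $m$ consecutive errors by $A$ has log-probability of order $-A^2m^\alpha$. Lowering the signal $X_t(\beta_2^0-\beta_1^0)$ by $B$ on the same stretch has log-probability of order $-B^2m^\theta$. A bounded loss already prefers the wrong regime when $A$ is a large constant and $B=0$. A convex loss with score $\psi$ needs $B$ of order $\psi'(A)/\psi(A)$, and the tail is found by balancing the two costs. For LAD the balance occurs at $A\asymp\sqrt{\log m}$.

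Some of our tools come from the study of strongly correlated Gaussian fields. Large deviations produced by a slowly varying shift are described by Bolthausen and Deuschel \cite{BD}; see Ghosh and Samorodnitsky \cite{GS} for sums of long-memory linear processes. A capacity multiplied by a logarithm is characteristic of entropic repulsion, and the conditioning in our proof for LAD is modelled on Bolthausen et al.\ \cite{BDZ}. The derivation of large deviations from isoperimetry follows Ledoux \cite{Led}.

Section 2 defines the estimators and lists the assumptions. Section 3 states the results and Section 4 proves them. The auxiliary lemmas are in Section 5.

\section{Notation and assumptions}
Let $k^0=[n\tau]$ with $0<\tau<1$, and let $\beta_1^0\ne\beta_2^0$ be fixed points of a compact set $\Upsilon\subset\R^d$. Put
$$U_t=X_t(\beta_2^0-\beta_1^0),\qquad v=\E U_1^2,\qquad \sigma^2=\E\e_1^2 .$$
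A spectral density $f$ corresponds to the covariances $(2\pi)^{-1}\int_{-\pi}^\pi e^{it\lambda}f(\lambda)d\lambda$. The following conditions hold throughout.

\smallskip\noindent
{\bf (A1)} $(X_t)$ and $(\e_t)$ are independent, centred, stationary Gaussian sequences. The covariances of $(X_t)$ tend to zero, and ${\rm Var}(X_1)$ is invertible.\\
{\bf (A2)} $(\e_t)$ has spectral density $|\lambda|^{\alpha-1}\ell_\e(\lambda)$, with $0<\alpha<1$.\\
{\bf (A3)} $(U_t)$ has spectral density $|\lambda|^{\theta-1}\ell_U(\lambda)$, with $0<\theta\le1$.
\smallskip

Here $\ell_\e$ and $\ell_U$ are continuous and positive on $[-\pi,\pi]$, and we write $c_\e=\ell_\e(0)$, $c_U=\ell_U(0)$. Long-memory fractional Gaussian noise and invertible FARIMA processes are examples. The case $\theta=1$ includes independent regressors.

We use two classes of even, continuous losses with $\rho(0)=0$. We write $\psi=\rho'$, with $\psi(0)=0$.

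\smallskip\noindent
{\bf (S)} $\rho$ is $C^1$, strictly increasing on some interval $[0,c]$, and equal to 1 on $[c,\infty)$.\\
{\bf (M)} $\rho$ is convex, and $\psi$ is positive and concave on $(0,\infty)$.
\smallskip

With $r_t(\beta)=Y_t-X_t\beta$, define
$$M_n(\beta_1,\beta_2,k,s)=\frac1n\sum_{t\le k}\rho\Big(\frac{r_t(\beta_1)}s\Big)+\frac1n\sum_{t>k}\rho\Big(\frac{r_t(\beta_2)}s\Big).$$
Let $N$ be standard normal and $K=\E\rho(N)$. Under (S), the S-estimator $(\hat\beta_1,\hat\beta_2,\hat k)$ minimises
$$\inf\{s>0:\ M_n(\beta_1,\beta_2,k,s)\le K\}$$
over $\Upsilon^2\times\{0,\dots,n\}$, and $\hat\sigma$ is the minimum. Under (M), the M-estimator minimises $M_n(\beta_1,\beta_2,k,1)$. Any measurable choice of minimiser is allowed. Our objects are
$$\underline p(m)=\liminf_{n\to\infty}\Pp(|\hat k-k^0|\ge m),\qquad \overline p(m)=\limsup_{n\to\infty}\Pp(|\hat k-k^0|\ge m).$$
A statement about $p(m)$ is made for both of them, as $m\to\infty$.

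For $0<\alpha\le1$, let $H_\alpha$ be the completion of the real test functions $C_c^\infty(\R)$ under the norm
$$\|h\|_\alpha^2=\frac1{2\pi}\int|\hat h(\omega)|^2|\omega|^{1-\alpha}d\omega,\qquad \hat h(\omega)=\int e^{-i\omega u}h(u)du .$$
We recall some standard facts; see \cite{BGV,Lan}. We have $H_1=L^2(\R)$. For $\alpha<1$, $H_\alpha$ consists of the $h\in L^{2/\alpha}(\R)$ for which
\begin{equation}\label{gag}
\iint (h(u)-h(u'))^2|u-u'|^{\alpha-2}du\,du'
\end{equation}
is finite, and (\ref{gag}) is a constant multiple of $\|h\|_\alpha^2$. This space contains $\one_{[0,1]}$ and embeds compactly in $L^2[-2,2]$. For all $\alpha\le1$ we have $\|\,|h|\,\|_\alpha\le\|h\|_\alpha$ and $\|h(\cdot/b)\|_\alpha^2=b^\alpha\|h\|_\alpha^2$. Every nonnegative element of $H_\alpha$ is a limit of nonnegative test functions.

For $\alpha<1$, the Riesz capacity of the unit interval is
\begin{equation}\label{cap}
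\kappa_\alpha=\inf\{\|h\|_\alpha^2:\ |h|\ge1\text{ a.e. on }[0,1]\}=\frac{\Gamma((1+\alpha)/2)^2}{\Gamma(\alpha)\Gamma(1+\alpha)} .
\end{equation}
It is the mass of the equilibrium density $(u(1-u))^{(\alpha-1)/2}/\Gamma(\alpha)$. By dilation, cut-off and mollification, the infimum may be restricted to nonnegative test functions with $h>1$ on $[0,1]$.

The letter $C$ stands for positive constants that do not depend on $m$ or $n$.

\section{Asymptotic behaviour}
We begin with the cases in which the memory of the errors alone fixes the exponent.

\begin{theorem}\label{t1}
For the S-estimator, $-\log p(m)\asymp m^\alpha$ for every $\theta$. If $\theta\le\alpha$, the same holds for every M-estimator satisfying (M).
\end{theorem}

\begin{remark}
The rate $o_\Pp(1/n)$ announced in \cite{Ciu} for the estimated break fraction would make $p(m)$ vanish for large $m$. By Theorem \ref{t1}, it does not hold under (A1)--(A3). No theorem of \cite{Ciu} is used here.
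\end{remark}

To identify the constant for the S-estimator, we add a shape condition.

\smallskip\noindent{\bf (S1)} $\rho$ is $C^2$, and $\rho''/(1-\rho)$ is nonincreasing on $[0,c)$.\smallskip

The Beaton--Tukey function $\rho(x)=1-(1-x^2/c^2)_+^3$ satisfies (S1), since the ratio equals $6c^{-2}(1-5y)/(1-y)^2$ with $y=x^2/c^2$. Put
$$G(a)=\E\Big[\rho\Big(\frac{a+\e_1+U_1}\sigma\Big)-\rho\Big(\frac{a+\e_1}\sigma\Big)\Big],\qquad \Lambda_h(u)=\int_{u\wedge0}^{u\vee0}G(h(z))dz,$$
$$I=\inf\Big\{\tfrac12\|h\|_\alpha^2:\ \Lambda_h(1)\le\Lambda_h(u)\text{ for all }|u|\le1\Big\}.$$

\begin{theorem}\label{t2}
Assume $\theta>\alpha$, (S) and (S1). Then $0<I<\infty$ and the following statements hold.
\begin{enumerate}
\item[(a)] $-\log p(m)\sim I\,m^\alpha/c_\e$.
\item[(b)] If each coordinate of $X_t$ has a spectral density bounded by $C|\lambda|^{\alpha-1}$, then $-\log\Pp(|\hat k-k^0|\ge m)\sim I\,m^\alpha/c_\e$ whenever $m=m_n\to\infty$ and $m=o(n)$.
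\item[(c)] $I\sim\frac12\kappa_\alpha\sigma^2\log v$ as $v\to\infty$.
\end{enumerate}
\end{theorem}

By (c), a larger change improves the constant only logarithmically. We turn to convex losses, starting with the class that contains LAD and Huber's loss.

\smallskip\noindent{\bf (M1)} $\psi$ is constant on $(c,\infty)$ for some $c\ge0$.

\begin{theorem}\label{t3}
Assume $\theta>\alpha$, (M) and (M1). Then
$$-\log p(m)\sim\frac{\Gamma((1+\alpha)/2)^2}{2\,\Gamma(\alpha)\Gamma(1+\alpha)}\ \frac{(\sigma^2+v)(\theta-\alpha)}{c_\e}\ m^\alpha\log m .$$
\end{theorem}

The right-hand side does not depend on Huber's tuning constant. For scores that never become constant we use two conditions.

\smallskip\noindent
{\bf (M2)} $\psi'$ is continuous and positive on $(0,\infty)$, and $\log\psi'(x)=o(x^2)$ as $x\to\infty$.\\
{\bf (M3)} For some $r\in[0,\infty]$ and all positive $\lambda\ne1$, $\psi'(\lambda x)/\psi'(x)\to\lambda^{-r}$ as $x\to\infty$.
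\smallskip

Our conventions are $0^0=1$, $0^{-r}=\infty$ for $r>0$, $x^{-\infty}=\infty$ for $x<1$, and $x^{-\infty}=0$ for $x\ge1$. Under (M2), the function $x\psi(x)/\psi'(x)$ increases continuously from 0 to $\infty$. We can therefore define $A_m$ and $\nu_m$ by
\begin{equation}\label{bal}
\frac{A_m\psi(A_m)}{\psi'(A_m)}=\frac v2\sqrt{\frac{c_\e}{c_U}}\ m^{(\theta-\alpha)/2},\qquad \nu_m=\frac{A_m^2m^\alpha}{c_\e}.
\end{equation}
With $q=(1-r)_+$, let
$$J_r=\inf\Big\{\tfrac12\|h\|_\alpha^2+\tfrac12\|g\|_\theta^2:\ h,g\ge0,\ \int_u^1h^{-r}\le\int_u^1gh^q\text{ for all }u\in[0,1]\Big\}.$$
This constant depends only on $r,\alpha,\theta$. By (\ref{cap}), $J_\infty=\kappa_\alpha/2$.

\begin{theorem}\label{t4}
Assume $\theta>\alpha$, (M) and (M2). Then $-\log p(m)\asymp\nu_m$. If (M3) also holds, then $0<J_r<\infty$ and
$$-\log p(m)\sim J_r\,\nu_m,\qquad \frac{\log\nu_m}{\log m}\longrightarrow\alpha+\frac{\theta-\alpha}{1+\max(r,1)} .$$
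\end{theorem}

\noindent{\bf Example.} For $\theta>\alpha$, the theorems give the following orders.
\begin{center}
\begin{tabular}{lll}
\hline
Method & $\rho(x)$ & Order of $-\log p(m)$\\ \hline
S & bounded & $m^\alpha$\\
LAD, Huber & linear for large $|x|$ & $m^\alpha\log m$\\
Logistic & $\log\cosh x$ & $m^\alpha\log^2m$\\
Pseudo-Huber & $\sqrt{1+x^2}-1$ & $m^{(3\alpha+\theta)/4}$\\
Fair & $|x|-\log(1+|x|)$ & $m^{(2\alpha+\theta)/3}$\\
LS and $L^\gamma$, $1<\gamma\le2$ & $|x|^\gamma$ & $m^{(\alpha+\theta)/2}$\\ \hline
\end{tabular}
\end{center}
The scores with $\psi'(x)=(1+|x|)^{-r}$, $r>1$, are bounded and produce every exponent strictly between $\alpha$ and $(\alpha+\theta)/2$.

\begin{corollary}
Assume $\theta>\alpha$, (M), and either (M1) or (M2). If $\psi$ is bounded, then $-\log p(m)=o(m^{(\alpha+\theta)/2})$. Thus none of these bounded scores attains the order of least squares.
\end{corollary}
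Under (M1) this follows from Theorem \ref{t3}. Under (M2), relation (\ref{bal}) gives
$$\nu_m=\frac{v}{2\sqrt{c_\e c_U}}\ \frac{A_m\psi'(A_m)}{\psi(A_m)}\ m^{(\alpha+\theta)/2},$$
and $x\psi'(x)\le2(\psi(x)-\psi(x/2))\to0$ when $\psi$ is bounded.

The slow decay can be avoided while keeping a bounded loss. Let $\nabla z_t=z_t-z_{t-1}$. Starting from the S-estimates, let $\check k$ minimise over $1\le k\le n$ the sum
$$\sum_{t=2}^k\rho\big(\nabla r_t(\hat\beta_1)/\hat\sigma\big)+\sum_{t=k+1}^n\rho\big(\nabla r_t(\hat\beta_2)/\hat\sigma\big).$$

\begin{theorem}\label{t5}
Under (S), for all $\alpha$ and $\theta$, $\limsup_n\Pp(|\check k-k^0|\ge m)\le Ce^{-m/C}$.
\end{theorem}

\begin{remark}
Except in Theorem \ref{t2}(b), $n$ tends to infinity before $m$. The regressors are centred, as in \cite{Ciu}, so a change of intercept is not covered.
\end{remark}

\section{Proofs of Theorems}
By stationarity, we may place the origin of time at $k^0$. Let $\rho_0=\rho(\cdot/\sigma)$ under (S) and $\rho_0=\rho$ under (M). For $j\ge0$ put
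$$W(j)=\sum_{t=1}^j[\rho_0(\e_t+U_t)-\rho_0(\e_t)],\qquad W(-j)=\sum_{t=1-j}^0[\rho_0(\e_t-U_t)-\rho_0(\e_t)],$$
$$\cE_m=\Big\{W(m)=\min_{|j|\le m}W(j)\Big\},\qquad \cF_m=\Big\{\min_{m\le j\le2m}W(j)<\min_{|j|<m}W(j)\Big\}.$$
Lemma \ref{l1} gives
\begin{equation}\label{red}
\Pp(\cF_m)\le\underline p(m)\le\overline p(m)\le2\sum_{j\ge m}\Pp(\cE_j).
\end{equation}
Each speed in Section 3 is increasing and at least $m^\alpha/C$, so the summation in (\ref{red}) does not alter a logarithmic upper bound. It therefore suffices to bound $\Pp(\cE_m)$ from above and $\Pp(\cF_m)$ from below. The words ``upper bound'' and ``lower bound'' refer to these probabilities.

All lower bounds use test functions $h,g$ and the shifted sequences
\begin{equation}\label{shift}
\tilde\e_t=\e_t+Ah(t/m),\qquad \tilde U_t=U_t-Bg(t/m).
\end{equation}
Let $\tilde W$ be the walk built from them. If $\tilde W$ satisfies the inequality defining $\cF_m$ with probability tending to 1, then Lemmas \ref{l2}(iii) and \ref{l3}(i) give
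\begin{equation}\label{low}
-\log\Pp(\cF_m)\le(1+o(1))\Big(\frac{A^2m^\alpha}{2c_\e}\|h\|_\alpha^2+\frac{B^2m^\theta}{2c_U}\|g\|_\theta^2\Big).
\end{equation}

We identify a sequence $(z_t)$ with the step function $u\mapsto z_{\lceil mu\rceil}$. We also apply the ergodic theorem to partial sums whose terms depend on a slowly moving parameter, such as $h(t/m)$. This is justified by approximating the parameter by step functions, since the terms are locally Lipschitz in it with an integrable stationary constant. The convergence is then uniform in the upper limit of summation.

Under (M) we write
$$\rho(e+u)-\rho(e)=u\psi(e)+R(e,u),\qquad R\ge0 .$$
Concavity of $\psi$ gives, for $A>0$,
\begin{equation}\label{conc}
|\psi(x)|\le\psi(A)(1+|x|/A),\quad |\psi(e+u)-\psi(e)|\le2\psi(|u|),\quad |u|\psi(|u|)\le2\rho(u).
\end{equation}

\medskip\noindent{\bf Proof of Theorem \ref{t1}.}
{\it Upper bound.} The function $\mu(u)=\E[\rho_0(\e_1+u)-\rho_0(\e_1)]$ vanishes at 0 and is strictly increasing in $|u|$. Moreover,
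$$|\rho_0'(e+u)-\rho_0'(e)|^2\le C(1+\mu(u)).$$
Under (S) the left-hand side is bounded. Under (M), use (\ref{conc}) and Jensen's inequality $\mu(u)\ge\rho(u)-\E\rho(\e_1)$.

Given $U$, the variable $W(m)$ thus has mean $Q=\sum_{t=1}^m\mu(U_t)$ and is a $C\sqrt{m+Q}$-Lipschitz function of the errors. By Lemma \ref{l2}(ii) and (iv),
$$\Pp(W(m)\le0\mid U)\le\exp\Big(-\frac{Q^2}{Cm^{1-\alpha}(m+Q)}\Big).$$
The spectral density of $U$ is bounded below, so $U$ is in law the sum of a white noise and an independent sequence. Given the latter, the events $\{|U_t|\ge1\}$ are independent, with probabilities bounded below. Hence $\Pp(Q<m/C)\le e^{-m/C}$, and $\Pp(\cE_m)\le2e^{-m^\alpha/C}$.

{\it Lower bound.} Take $h=g\in C_c^\infty(0,3)$ with values in $[0,1]$ and equal to 1 on $[\eta,2]$. Under (S), take $B=0$ and a constant $A$ with $G(A)<0$, which exists by Lemma \ref{l4}. Under (M), take $A=B$ so large that $\E\rho(\e_1+U_1)<\E\rho(\e_1+A)$.

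In both cases $\tilde W([mu])/m$ converges uniformly on $[-2,2]$. The limit is nonnegative on $[-2,0]$ and is $O(\eta)$ on $[0,\eta]$. On $[\eta,2]$ it has a constant negative slope that does not depend on $\eta$. For small $\eta$, its value at 2 is therefore below its minimum over $[-1,1]$, and (\ref{low}) applies. The right-hand side of (\ref{low}) is $O(m^\alpha)$, because $B=0$ or $\theta\le\alpha$.
\fin

\noindent{\bf Proof of Theorem \ref{t2}.}
Call $h$ feasible if it satisfies the constraint defining $I$. The function $G$ is even and Lipschitz, and $G(0)>0$. A feasible $h$ has $\int_0^1G(h)\le0$, so $I>0$. If $G(a)<0$, then $a\one_{[0,1]}$ is feasible, so $I<\infty$.

{\it Stage 1.} We show that for $0<I'<I$ there is $\eta>0$ such that, for all large $m$,
\begin{equation}\label{up2}
\Pp\Big(W(m)\le\min_{|j|\le m}W(j)+\eta m\Big)\le e^{-I'm^\alpha/c_\e}.
\end{equation}
Let $T_m$ be the set of pairs $(\e',U')$ with the following property: for all $|a|\le1/\zeta_m$ and $|j|\le m$, the walk built from $(\e'+a,U')$ is within $\zeta_mm$ of $|j|G(a)$ at time $j$. If $\zeta_m\to0$ slowly enough, then $\Pp((\e,U)\in T_m)\to1$, by the ergodic theorem and the Lipschitz property of $\rho$.

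Suppose that (\ref{up2}) fails along a sequence with $m\to\infty$ and $\eta\to0$. By Lemma \ref{l2}(i), the event then contains a point $(\e'+x,U'+y)$ with $(\e',U')\in T_m$ and
$$|x|_\e^2+|y|_U^2\le2I'm^\alpha/c_\e .$$
By Lemma \ref{l3}(ii), along a subsequence $x\to h$ in $L^2[-1,1]$, with $\frac12\|h\|_\alpha^2\le I'$. By Lemma \ref{l2}(iv), the squared $L^2$ norm of $y$ is $O(m^{\alpha-\theta})$, which tends to 0. Approximate $h$ in $L^1$ by step functions and use the definition of $T_m$. This shows that $W([mu])/m\to\Lambda_h(u)$ uniformly at the chosen points. So $h$ is feasible, which contradicts $I'<I$.

{\it Stage 2.} We show that for $I''>I$ there are $b\in(1,2]$ and $\eta>0$ such that, for all large $m$,
\begin{equation}\label{low2}
\Pp\Big(W([bm])<\min_{|j|\le m}W(j)-\eta m\Big)\ge e^{-I''m^\alpha/c_\e}.
\end{equation}
Take a feasible $h\ge0$ with $\frac12\|h\|_\alpha^2<I''$. With $a_1$ from Lemma \ref{l4} and a small $\zeta>0$, set
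$$h_1=\max\{h,\ \min(h+\zeta\one_{[0,1]},a_1)\}.$$
By (\ref{gag}), $\|h_1\|_\alpha\le\|h\|_\alpha+\zeta\|\one_{[0,1]}\|_\alpha$. Outside $[0,1]$ we have $h_1=h$. At each point of $[0,1]$, either $G(h_1)<G(h)$ or $G(h_1)=G(h)<0$. Hence $h_1$ is feasible, and $\int_u^1G(h_1)<0$ for every $u\in[0,1)$. In particular $\Lambda_{h_1}(1)<0$.

Let $b=1+\zeta$. Put $h_2(u)=h_1(u/b)$ for $u>0$ and $h_2(u)=h_1(u)$ for $u\le0$. By (\ref{gag}), $\|h_2\|_\alpha\le b\|h_1\|_\alpha$. Since $\Lambda_{h_2}(u)=b\Lambda_{h_1}(u/b)$ for $u>0$, we obtain
$$\Lambda_{h_2}(b)<\min_{|u|\le1}\Lambda_{h_2}(u).$$
For small $\zeta$, density gives a test function $h_3$ that satisfies the same strict inequality and has $\frac12\|h_3\|_\alpha^2<I''$. Use $h_3$ in (\ref{shift}), with $A=1$ and $B=0$. Then $\tilde W([mu])/m\to\Lambda_{h_3}(u)$ uniformly, and (\ref{low2}) follows from Lemmas \ref{l2}(iii) and \ref{l3}(i). This proves (a).

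{\it Stage 3.} We prove (b), using the notation of Lemma \ref{l1}. The covariance matrix of $j$ consecutive vectors $(\e_t,X_t)$ now has norm at most $Cj^{1-\alpha}$. The variable $\Delta_n$ is a $Cn^{-1/2}$-Lipschitz function of these vectors, and its median tends to 0. Lemmas \ref{l1} and \ref{l2}(ii) therefore give, for each $\zeta>0$ and all large $n$,
$$\Pp(e_n>\zeta)\le e^{-n^\alpha/C(\zeta)} .$$
This probability is negligible, since $m=o(n)$. Similarly, for a sufficiently large constant $L$ and all $j\ge1$,
$$\Pp\Big(\sum_{|t|\le2j}V_t>Lj\Big)\le e^{-(I''+1)j^\alpha/c_\e}.$$
Outside these two events, (\ref{pert}) gives $|\hat W_n(i)-W(i)|\le CL\zeta j$ for $|i|\le2j$. Choose $\zeta$ so that $2CL\zeta$ is less than both margins $\eta$ above, and $\zeta<\min(\tau,1-\tau)/3$.

Outside the two events, $\hat k-k^0=j>0$ implies the event in (\ref{up2}) at scale $j$. Negative $j$ are symmetric. Summing over $|j|\ge m$, and counting $\{e_n>\zeta\}$ only once, gives the upper bound. Outside the same events with $j=m$, the event in (\ref{low2}) implies $|\hat k-k^0|\ge m$. This gives the lower bound.

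{\it Stage 4.} We prove (c), using the notation of Lemma \ref{l4}. At $a=\lambda\sigma\sqrt{\log v}$ we have $F_{\sigma^2}(a)=v^{-\lambda^2/2+o(1)}$ and $F_{\sigma^2+v}(a)\asymp v^{-1/2}$. Hence $a_0\sim\sigma\sqrt{\log v}$. If $h$ is admissible in (\ref{cap}), then $a_0\min(|h|,1)$ is feasible. Thus $I\le\kappa_\alpha a_0^2/2$.

Conversely, a feasible $h$ satisfies $\int_0^1F_{\sigma^2}(h)\le Cv^{-1/2}$. For each $\lambda<1$, the measure of $\{u\in[0,1]:|h(u)|\le\lambda a_0\}$ therefore tends to 0. By the compact embedding, every weak limit point of nearly optimal functions $h/a_0$ is admissible in (\ref{cap}). So $\liminf I/a_0^2\ge\kappa_\alpha/2$.
\fin

\noindent{\bf Proof of Theorem \ref{t3}.}
Multiplying $\rho$ by a constant, we may suppose that $\psi=1$ on $(c,\infty)$.

{\it Lower bound.} Take a nonnegative test function $h$ with $h>1$ on $[0,1]$. Then $h\ge h_0>1$ on $[0,b]$ for some $b\in(1,2]$. Take a nonnegative test function $g$ equal to 1 on $[0,2]$, and put
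$$A^2=(\sigma^2+v)(\theta-\alpha)\log m,\qquad B=m^{-(\theta-\alpha)/2}.$$
We have $R(e,u)\le2|u|$, and $R(e,u)=0$ when both $e$ and $e+u$ exceed $c$. The Gaussian tail bound and H\"older's inequality give, uniformly in $1\le t\le bm$,
$$\E R(\tilde\e_t,\tilde U_t)\le m^{-h_0^2(\theta-\alpha)/2+o(1)}=o(B),\qquad \E|\psi(\tilde\e_t)-1|\to0 .$$
By Lemma \ref{l5}, $\tilde W([mu])/(mB)\to-u$ uniformly on $[0,b]$ in probability, and the left branch is at least $-o_\Pp(mB)$. Thus (\ref{low}) applies. Its second term is $O(m^\alpha)$, and $\|h\|_\alpha^2$ can be taken arbitrarily close to $\kappa_\alpha$.

{\it Upper bound.} Put $L_m=m^{1-(\theta-\alpha)/2}\log m$. Given $\e$, the sum $\sum_{t=1}^mU_t\psi(\e_t)$ is centred Gaussian with variance at most $Cm^{2-\theta}$. Therefore
\begin{equation}\label{up3}
\Pp(\cE_m)\le e^{-m^\alpha\log^2m/C}+\Pp\Big(\sum_{t=1}^mR(\e_t,U_t)\le L_m\Big).
\end{equation}

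Fix $\eta\in(0,1)$. Each of our spectral densities $f$ dominates a nonnegative trigonometric polynomial carrying a fraction at least $1-\eta$ of its mass. Indeed, it suffices to take a Fej\'er mean of $\min(f,L)$, for large $L$, and multiply it by a constant slightly below 1. In law we can thus write
$$\e=\e'+\e'',\qquad U=U'+U'',$$
with four independent stationary Gaussian sequences, of which $\e'$ and $U'$ are $l$-dependent for some $l$. Their variances $\sigma_1^2$ and $v_1$ satisfy $s^2:=\sigma_1^2+v_1\ge(1-\eta)(\sigma^2+v)$. Now let
$$A^2=(1-\eta)s^2(\theta-\alpha)\log m .$$
Call $t\in\{1,\dots,m\}$ exposed if $|\e_t''|\le A$ and $|U_t''|\le(\log m)^{1/4}$.

Condition on $(\e'',U'')$, and let $t$ be exposed. By symmetry, suppose that $a=\e_t''\ge0$. With $\lambda=\sigma_1^2/s^2$, consider the event
$$c+1\le\e_t'+\lambda a\le c+2,\qquad U_t'\le-(1-\lambda)a-U_t''-2c-3 .$$
On this event $\e_t>c$ and $\e_t+U_t\le-c-1$, so that $R(\e_t,U_t)=\int_{\e_t+U_t}^{\e_t}(1-\psi)\ge2$. Uniformly over exposed times, its conditional probability is at least
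$$\exp\Big(-\frac{\lambda^2A^2}{2\sigma_1^2}-\frac{(1-\lambda)^2A^2}{2v_1}-o(A^2)\Big)=m^{-(1-\eta)(\theta-\alpha)/2+o(1)} .$$
Suppose that there are at least $m/\log m$ exposed times. One residue class modulo $l+1$ contains a fixed fraction of them. The corresponding events are conditionally independent, and the expected number that occur, divided by $L_m$, tends to infinity. By Chernoff's bound, the last event in (\ref{up3}) then has conditional probability at most $e^{-L_m}$. This is negligible, since $L_m\ge m^{(1+\alpha)/2}$.

It remains to bound the probability of having fewer than $m/\log m$ exposed times. By Lemma \ref{l2}(ii) and (iv), $\sum_{t=1}^m(U_t'')^2\le Cm$ outside an event of negligible probability $e^{-m^\theta/C}$. We are left with
$$\mathcal G_m=\Big\{|\e_t''|>A\text{ for all but at most }Cm/\sqrt{\log m}\text{ of the times }1,\dots,m\Big\}.$$
We claim that $\Pp(\mathcal G_m)\le\exp(-\kappa A^2m^\alpha/(2c_\e))$ for every $\kappa\in(0,\kappa_\alpha)$ and all large $m$. Otherwise, Lemma \ref{l2}(i) gives, along a subsequence, points $z+x\in\mathcal G_m$ with
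$$\sum_{t=1}^mz_t^2\le2\sigma^2m,\qquad |x|_\e^2\le|x|_{\e''}^2\le\kappa A^2m^\alpha/c_\e .$$
By Lemma \ref{l3}(ii), a further subsequence of $(z+x)/A$ converges in $L^2[0,1]$ to some $h$ with $\|h\|_\alpha^2\le\kappa$. The definition of $\mathcal G_m$ forces $|h|\ge1$ a.e.\ on $[0,1]$, contrary to (\ref{cap}). The claim follows. Letting $\kappa\uparrow\kappa_\alpha$ and $\eta\downarrow0$ completes the proof.
\fin

\noindent{\bf Proof of Theorem \ref{t4}.}
Put
$$A=A_m,\qquad B=\frac{v\psi'(A)}{2\psi(A)},\qquad D_m=mB\psi(A)=\tfrac12vm\psi'(A).$$
By (\ref{bal}), $A\to\infty$ and $B^2m^\theta/c_U=\nu_m$. Concavity gives $B\le v/(2A)\to0$. Taking logarithms in (\ref{bal}) and using (M2) gives $\log m=o(A^2)$. Under (M3), Karamata's theorem gives $\psi(\lambda x)/\psi(x)\to\lambda^q$; for $r>1$, $\psi$ has a finite limit. Hence $x\psi(x)/\psi'(x)$ has index $1+\max(r,1)$, which yields the stated limit of $\log\nu_m/\log m$.

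{\it Stage 1: upper bound.} For integers $L\ge1$ let $\phi_L(u)=\min\{u^2,(L-|u|)_+\}$. Let $T_m=\{\e':\sum_{t=1}^m(\e_t')^2\le2\sigma^2m\}$. Given $\e$, let $T_m(\e)$ be the set of $U'$ such that, for all $j\le m$ and $L\le1/\zeta_m$,
\begin{align}
\Big|\sum_{t=1}^jU_t'\psi(\e_t)\Big|&\le m^{(1-\theta)/2}\log m\ \Big(\sum_{t=1}^m\psi(\e_t)^2\Big)^{1/2},\label{ty1}\\
\Big|\sum_{t=1}^j\big(\phi_L(U_t')-\E\phi_L(U_1)\big)\Big|&\le\zeta_mm .\label{ty2}
\end{align}
Let $\zeta_m\to0$ slowly enough. For large $m$, both sets then have probability at least $1/2$, the second for every $\e$. This follows from Markov's inequality, Lemma \ref{l2}(iv) and the ergodic theorem.

Let $d_1$ be the $|\cdot|_\e$-distance from $\e$ to $T_m$, and $d_2$ the $|\cdot|_U$-distance from $U$ to $T_m(\e)$. Apply Lemma \ref{l2}(i) to $d_1$, and conditionally on $\e$ to $d_2$. It shows that $d_1^2+d_2^2$ is stochastically dominated by a $\chi^2$ variable with two degrees of freedom. Thus
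$$\Pp(d_1^2+d_2^2>2J\nu_m)\le e^{-J\nu_m}\qquad(J>0).$$

Suppose that $\Pp(\cE_m)>e^{-J\nu_m}$ along a subsequence. Then $\cE_m$ contains a point $(\e,U)=(\e'+x,U'+y)$ with $\e'\in T_m$, $U'\in T_m(\e)$ and $|x|_\e^2+|y|_U^2\le2J\nu_m$. By Lemma \ref{l3}(ii), after a further extraction,
$$h_m:=\e/A\to h\ \text{ in $L^2[0,1]$ and a.e.},\qquad g_m:=-y/B\to g\ \text{ weakly in }L^2[0,1],$$
with $\|h\|_\alpha^2+\|g\|_\theta^2\le2J$. The $L^2[0,1]$ norms of $h$ and $g_m$ are at most $C\sqrt J$, where $C$ does not depend on $J$.

Let $\chi_m=\psi(\e)/\psi(A)$. By (\ref{conc}), $|\chi_m|\le1+|h_m|$. The right-hand side of (\ref{ty1}) is therefore $O(m^{1-\theta/2}\psi(A)\log m)=o(D_m)$. Dividing the inequalities that define $\cE_m$ by $D_m$, we get for each $u\in[0,1]$
\begin{equation}\label{key}
\int_u^1\frac{2R(\e,U)}{v\psi'(A)}\le\int_u^1g_m\chi_m+o(1).
\end{equation}

Since $\psi'$ is nonincreasing on $(0,\infty)$, we have $2R(e,u)\ge\phi_L(u)\psi'(|e|+L)$. Put
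$$w(x)=\sup_{\lambda>x}\ \liminf_{z\to\infty}\frac{\psi'(\lambda z)}{\psi'(z)} .$$
Then $\liminf\psi'(|\e|+L)/\psi'(A)\ge w(|h|)$ a.e. The bounded functions $\phi_L(U)$ converge weakly to the constant $\E\phi_L(U_1)$, by (\ref{ty2}) and because $y\to0$ in $L^2$. In the resulting lower bound for the left-hand side of (\ref{key}), replace $\psi'(|\e|+L)/\psi'(A)$ by its minimum with $L\wedge w(|h|)$. This minimum converges in $L^2$ to $L\wedge w(|h|)$. Letting $m\to\infty$ and then $L\to\infty$, we obtain
\begin{equation}\label{key2}
\int_u^1w(|h|)\le\liminf\int_u^1g_m\chi_m .
\end{equation}

As $w\ge1$ on $[0,1)$, the case $u=0$ gives $1-CJ\le C\sqrt J(1+C\sqrt J)$. This is impossible for small $J$. Hence $\Pp(\cE_m)\le e^{-\nu_m/C}$ for all large $m$.

Under (M3) we have $w(x)=x^{-r}$. If $r>0$, (\ref{key2}) shows that $h\ne0$ a.e.\ on $[0,1]$. If $r=0$, then $q=1$. In either case $\chi_m\to{\rm sign}(h)|h|^q$ a.e., and also in $L^2$ because $|\chi_m|\le1+|h_m|$. So (\ref{key2}) yields $\int_u^1|h|^{-r}\le\int_u^1|g||h|^q$ for all $u$. The pair $(|h|,|g|)$ is admissible for $J_r$, and hence $J\ge J_r$. This is the sharp upper bound.

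{\it Stage 2: lower bound.} Let $h,g$ be nonnegative test functions, with $h>0$ on $[0,b]$ for some $b\in(1,2]$. We have $\max_{|t|\le2m}(|\e_t|+|U_t|)=O_\Pp(\sqrt{\log m})=o_\Pp(A)$. By Taylor's formula and Lemma \ref{l5}, uniformly in $0\le j\le bm$,
\begin{equation}\label{tay}
\frac{\tilde W(j)}{D_m}=\frac1m\sum_{t=1}^j\Big[\frac{\tilde U_t^2}v\,\frac{\psi'(z_t)}{\psi'(A)}-g(t/m)\frac{\psi(\tilde\e_t)}{\psi(A)}\Big]+o_\Pp(1).
\end{equation}
Here $z_t/A$ and $\tilde\e_t/A$ both equal $h(t/m)+o_\Pp(1)$, uniformly in $t$. The left branch is at least $-o_\Pp(D_m)$.

First take $b=2$ and $h=g=2$ on $[0,2]$. With probability tending to 1, every bracket in (\ref{tay}) is at most $\tilde U_t^2/v-2$, and the averages of this quantity tend to $-1$. So (\ref{low}) gives $-\log\Pp(\cF_m)\le C\nu_m$. The first assertion of the theorem is proved.

Now assume (M3), and if $r=\infty$ assume also $h>1$ on $[0,b]$. Then (\ref{tay}), at $j=[mu]$, converges uniformly to $\int_0^u(h^{-r}-gh^q)$. Consequently, if
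\begin{equation}\label{strict}
\min_{0\le u\le1}\int_u^b(gh^q-h^{-r})>0,
\end{equation}
then (\ref{low}) gives $-\log\Pp(\cF_m)\le(\frac12\|h\|_\alpha^2+\frac12\|g\|_\theta^2+o(1))\nu_m$. It remains to find such pairs with cost close to $J_r$.

If $r=\infty$, take $h$ nearly optimal in (\ref{cap}), $b$ close to 1, and $g$ small and positive on $[0,2]$. If $r<\infty$, take a nearly optimal pair and dilate it by $b=1+\eta$. Add to both functions $\eta$ times a fixed nonnegative test function equal to 1 on $[0,2]$. This raises $gh^q-h^{-r}$ by at least $\eta^{1+q}$ on $[0,b]$, so (\ref{strict}) holds. The cost changes by $O(\eta)$. Finally, approximate the two dilated functions by nonnegative test functions. Condition (\ref{strict}) persists, since $(x+\eta)^{-r}$ and $(x+\eta)^q$ are Lipschitz on $[0,\infty)$.

We conclude that $-\log p(m)/\nu_m\to J_r$. The first assertion shows that this limit is positive and finite.
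\fin

\noindent{\bf Proof of Theorem \ref{t5}.}
Let $W^*(j)$ be the differenced criterion at $k^0+j$ minus its value at $k^0$, computed with the true parameters. Only its term $t=1$ involves both regimes. So $W^*$ differs by at most 2 from the walk built from $(\nabla\e,\nabla U)$. That walk has positive drift, because ${\rm Var}(\nabla U_1)>0$.

Differencing multiplies the spectral densities by $|1-e^{i\lambda}|^2$ and makes them bounded. Since $\rho$ is Lipschitz, Lemma \ref{l2}(ii) gives $\Pp(W^*(j)\le0)\le Ce^{-|j|/C}$. Inequality (\ref{pert}) holds for the differenced criterion, with $V_t+V_{t-1}$ in place of $V_t$. As in Lemma \ref{l1}, $\check k-k^0$ therefore minimises $W^*$ with probability tending to 1. Summing over $|j|\ge m$ gives the result.
\fin

\section{Lemmas}
Under (S), put $\sigma_*=\sigma$ and $V_t=|\e_t|+\|X_t\|$. Under (M), put $\sigma_*=\hat\sigma=1$ and $V_t=1+\e_t^2+\|X_t\|^2$. Let
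$$e_n=\|\hat\beta_1-\beta_1^0\|+\|\hat\beta_2-\beta_2^0\|+|\hat\sigma-\sigma_*|+|\hat k-k^0|/n,$$
$$\hat W_n(j)=n\big[M_n(\hat\beta_1,\hat\beta_2,k^0+j,\hat\sigma)-M_n(\hat\beta_1,\hat\beta_2,k^0,\hat\sigma)\big].$$
Let $\Delta_n$ be the supremum of $|M_n-\E M_n|$ over all coefficients, all dates and $s\in[\sigma_*/2,2\sigma_*]$.

\begin{lemma}\label{l1}
We have $\Delta_n=o_\Pp(1)$. For each $\zeta>0$ there is $\zeta'>0$ such that, for large $n$, $\Delta_n\le\zeta'$ implies $e_n\le\zeta$. If $e_n\le\sigma_*/2$, then $\hat k-k^0$ minimises $\hat W_n$, and
\begin{equation}\label{pert}
|\hat W_n(j)-W(j)|\le Ce_n\sum_{j\wedge0<t\le j\vee0}V_t .
\end{equation}
With probability tending to 1, $\hat k-k^0$ minimises $W$. In particular, (\ref{red}) holds.
\end{lemma}
{\bf Proof of Lemma \ref{l1}.}
The sequence $(X_t,\e_t)$ is ergodic, being Gaussian with covariances that tend to zero. On the parameter range above, each loss term is Lipschitz in $(\beta_1,\beta_2,s)$ with constant $CV_t$. This gives (\ref{pert}). With the ergodic theorem and a finite net, it also gives $\Delta_n=o_\Pp(1)$.

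The function $\varphi(x)=\E\rho(xN)$ is continuous and strictly increasing for $x>0$. Uniformly in the parameters,
$$\E M_n=\int_0^1\varphi\Big(s^{-1}\sqrt{\sigma^2+{\rm Var}\big(X_1(\beta(u)-\beta^0(u))\big)}\Big)du+o(1).$$
Here $\beta(\cdot)$ jumps from $\beta_1$ to $\beta_2$ at $k/n$, and $\beta^0(\cdot)$ jumps from $\beta_1^0$ to $\beta_2^0$ at $\tau$. The integral is at least $\varphi(\sigma/s)$, with equality only if $(\beta_1,\beta_2,k/n)=(\beta_1^0,\beta_2^0,\tau)$. Under (M), the assertion on $e_n$ follows by compactness.

Under (S), fix a small $\zeta$. If $\Delta_n$ is small enough and $n$ is large, then $M_n>K$ everywhere at $s=\sigma-\zeta$. Also $M_n<K$ at the true coefficients and date when $s=\sigma+\zeta$. Thus $|\hat\sigma-\sigma|\le\zeta$. By continuity $M_n(\hat\beta_1,\hat\beta_2,\hat k,\hat\sigma)=K$, and compactness again gives the assertion on $e_n$. A date with a smaller value of $M_n$ would have a smaller scale, so $\hat k-k^0$ minimises $\hat W_n$.

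By (\ref{pert}) and the ergodic theorem, $\sup_{j\ne0}|\hat W_n(j)-W(j)|/|j|=o_\Pp(1)$. Almost surely, $W(j)/|j|$ has a positive limit as $|j|\to\infty$. Hence $W$ has a minimiser $j^*$, and $(W(j)-W(j^*))/(|j|+|j^*|)$ is bounded away from zero over the $j$ that are not minimisers. It follows that $\hat k-k^0$ minimises $W$ with probability tending to 1. Finally, $(\e_{1-t},-U_{1-t})_t$ has the same law as $(\e_t,U_t)_t$. So $W(-\cdot)$ has the law of $W$, which gives the factor 2 in (\ref{red}).
\fin

For a centred Gaussian vector $Z$ with covariance matrix $\Sigma$, let $|x|_Z=\inf\{\|y\|:\Sigma^{1/2}y=x\}$ be its Cameron--Martin norm. For $\e$ and $U$, the vector is formed on the window in use, which is always contained in $(-2m,2m]$.

\begin{lemma}\label{l2}
\begin{enumerate}
\item[(i)] If $T$ is closed and $\Pp(Z\in T)\ge1/2$, then the $|\cdot|_Z$-distance from $Z$ to $T$ exceeds $z\ge0$ with probability at most $\Pp(N>z)\le e^{-z^2/2}$.
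\item[(ii)] An $L$-Lipschitz function of $Z$ exceeds its mean, or its median, by $z>0$ with probability at most $\exp(-z^2/(2L^2\|\Sigma\|))$.
\item[(iii)] If $\Pp(Z+x\in E)\ge1/2$, then $\Pp(Z\in E)\ge\Pp(N>|x|_Z)$.
\item[(iv)] On $(-2m,2m]$, the covariance matrices of $\e$ and $U$ have norms at most $Cm^{1-\alpha}$ and $Cm^{1-\theta}$. For a deterministic vector $a$, the sums of $a_tU_t$ over all subintervals are bounded in absolute value by $m^{(1-\theta)/2}\|a\|\log m$, with a probability that tends to 1 uniformly in $a$.
\end{enumerate}
\end{lemma}
{\bf Proof of Lemma \ref{l2}.}
Statements (i) and (ii) are the Gaussian isoperimetric and concentration inequalities \cite{Led}. Statement (iii) is the Neyman--Pearson lemma for the laws of $Z$ and $Z+x$.

For (iv), split the spectral integral for ${\rm Var}(\sum a_tU_t)$ at $|\lambda|=1/m$. On the inner part use $|\sum a_te^{it\lambda}|^2\le4m\|a\|^2$, and on the outer part use Parseval's identity. Each part is at most $Cm^{1-\theta}\|a\|^2$. The same argument applies to $\e$. The last assertion follows by a union bound over $O(m^2)$ intervals.
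\fin

\begin{lemma}\label{l3}
\begin{enumerate}
\item[(i)] If $h$ is a test function and $x_t=h(t/m)$, then $\limsup c_\e m^{-\alpha}|x|_\e^2\le\|h\|_\alpha^2$.
\item[(ii)] Suppose that vectors $x=x^{(m)}$, on $(0,m]$ or on $(-m,m]$, satisfy $c_\e m^{-\alpha}|x|_\e^2\to z<\infty$ along a subsequence. Then, along a further subsequence, their step functions converge in $L^2$ to the restriction of some $h\in H_\alpha$ with $\|h\|_\alpha^2\le z$.
\end{enumerate}
Both statements hold for $(U,\theta,c_U)$, with weak convergence in (ii) when $\theta=1$.
\end{lemma}
{\bf Proof of Lemma \ref{l3}.}
Let $f$ be the spectral density. Then $|x|_\e^2$ is the minimum of $(2\pi)^{-1}\int_{-\pi}^\pi|\xi|^2/f$ over all $\xi$ such that $x_t=(2\pi)^{-1}\int_{-\pi}^\pi e^{it\lambda}\xi(\lambda)d\lambda$ on the window.

For (i), take $\xi(\lambda)=\sum_th(t/m)e^{-it\lambda}$. By Poisson summation, $\xi(\lambda)=m\hat h(m\lambda)+O(m^{-2})$ uniformly on $[-\pi,\pi]$. Substitute $\omega=m\lambda$ and apply dominated convergence.

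For (ii), the same substitution in the optimal representation gives
$$x_t=\frac1{2\pi}\int_{|\omega|\le\pi m}e^{i\omega t/m}|\omega|^{(\alpha-1)/2}\sqrt{\ell_\e(\omega/m)/c_\e}\ \xi_m(\omega)d\omega,\qquad \frac1{2\pi}\int|\xi_m|^2\to z .$$
Extract a weak limit $\xi_\infty$ of $\xi_m$ in $L^2(\R)$, and define $h$ by $\hat h=|\omega|^{(\alpha-1)/2}\xi_\infty$. Then $\|h\|_\alpha^2\le z$. For fixed $L$, the contribution of $|\omega|\le L$ is an equicontinuous function of $t/m$ that converges pointwise. It therefore converges uniformly on bounded intervals. By Parseval's identity, the remaining contribution has squared $L^2$ norm at most $CL^{\alpha-1}$, and so does the corresponding part of $h$. Letting $L\to\infty$ proves (ii) when the exponent is below 1.

When the exponent equals 1, the step functions are bounded in $L^2$. For a test function $\chi$, Parseval's identity and Poisson summation give $m^{-1}\sum_tx_t\chi(t/m)\to\int h\chi$. This proves weak convergence.
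\fin

\begin{lemma}\label{l4}
Assume (S), and put $F=1-\rho_0$ and $F_z(a)=\E F(a+\sqrt zN)$. Then $G=F_{\sigma^2}-F_{\sigma^2+v}$, $G(0)>0$, and $G(a)<0$ for large $a$. Under (S1), $G$ has a unique positive zero $a_0$ and is negative on $(a_0,\infty)$. Moreover, it is strictly decreasing on $[0,a_1]$ for some $a_1>a_0$.
\end{lemma}
{\bf Proof of Lemma \ref{l4}.}
The function $F$ is even, nonincreasing on $[0,\infty)$ and compactly supported. So $F_z$ is positive, analytic and decreasing on $[0,\infty)$, and $F_z(0)$ is strictly decreasing in $z$. As $a\to\infty$, we have $\log F_z(a)\sim-a^2/(2z)$ and $F_z''(a)/F_z(a)\to\infty$. This proves the first assertions.

Under (S1), $F''-\lambda F$ has at most two sign changes on $\R$, for every real $\lambda$. Convolution with a Gaussian density does not increase the number of sign changes \cite{Kar}. The even function $F_z''/F_z$ therefore crosses each level at most once on $[0,\infty)$. It is thus monotone there, and it is nondecreasing because it tends to infinity. By the heat equation,
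$$\frac{F_{\sigma^2+v}}{F_{\sigma^2}}=\exp\Big(\frac12\int_{\sigma^2}^{\sigma^2+v}\frac{F_z''}{F_z}\,dz\Big).$$
This ratio is nondecreasing on $[0,\infty)$, analytic and nonconstant, hence strictly increasing. It equals 1 at a single point $a_0>0$. It follows that $G=F_{\sigma^2}(1-F_{\sigma^2+v}/F_{\sigma^2})$ is strictly decreasing on $[0,a_0]$ and negative afterwards. By analyticity, it continues to decrease on a right neighbourhood of $a_0$.
\fin

\begin{lemma}\label{l5}
Assume (M). In (\ref{shift}), let $h,g\ge0$, $A\to\infty$ and $B\ge m^{(\alpha-\theta)/2}/C$. Put $D_m=mB\psi(A)$. Then, uniformly in $0\le j\le2m$,
$$\tilde W(j)=\sum_{t=1}^j\big[R(\tilde\e_t,\tilde U_t)-Bg(t/m)\psi(\tilde\e_t)\big]+o_\Pp(D_m),\qquad \tilde W(-j)\ge-o_\Pp(D_m).$$
\end{lemma}
{\bf Proof of Lemma \ref{l5}.}
By (\ref{conc}), $\sum_{|t|\le2m}\psi(\tilde\e_t)^2=O_\Pp(m\psi(A)^2)$. Apply Lemma \ref{l2}(iv) conditionally on $\e$. It shows that all partial sums of $U_t\psi(\tilde\e_t)$ are $O_\Pp(m^{1-\theta/2}\psi(A)\log m)=o_\Pp(D_m)$. This proves the first relation.

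On the left branch, convexity and $h,g\ge0$ give
$$\rho(\tilde\e_t-\tilde U_t)-\rho(\tilde\e_t)\ge-\tilde U_t\psi(\tilde\e_t)\ge-U_t\psi(\tilde\e_t)+Bg(t/m)\psi(\e_t).$$
Since $\E\psi(\e_1)=0$, the ergodic theorem shows that the partial sums of the last term are $o_\Pp(mB)$, uniformly in $j$. As $\psi(A)$ is bounded away from zero, they are $o_\Pp(D_m)$.
\fin

\end{document}
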